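# Unavoidable Excitation in Image-based Depth Estimation: A Sharp Logarithmic Law for Final Approach under White Image Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Concurrent learning (CL) depth observers are meant for motions that provide no excitation, such as an approach along the viewing ray. This paper determines how little excitation an approach can have when the images are noisy. A translating camera with known velocity approaches one stationary feature, at a forward speed bounded above and away from zero. The image coordinates carry white Gaussian noise of intensity $\sigma^2$, and the feature position has a bounded, compactly supported prior density.

For every causal steering law, the speed-normalized excitation integral accumulated down to depth $\varepsilon$ is almost surely at least $(4-o(1))\sigma^2\log(1/\varepsilon)$. In distribution, the bound is refined by a Gaussian term of order $\sqrt{\log(1/\varepsilon)}$. A steering law and an observer, designed for the given $\varepsilon$, match both terms and stop at depth $(1-o(1))\varepsilon$ with probability tending to one. At constant forward speed, every family of laws that attains the constant 4 reveals the depth: a scalar observer driven only by the lateral velocity recovers its logarithm with error $o(\log(1/\varepsilon))$ in probability. All results are asymptotic as $\varepsilon\to0$.

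## I. Introduction

The depth of a feature point affects its image motion through a regressor $\Omega$, which vanishes when the camera moves along the viewing ray. Classical depth observers [2], [3] therefore assume persistence of excitation (PE), a lower bound on $\int\Omega\Omega^T dt$ over every time window of a fixed length.

Rotithor, Trombetta, Kamalapurkar and Dani [1] point out that this assumption fails in grasping, landing and docking. Their full and reduced order CL observers keep the error ultimately bounded by reusing a history stack of informative data. With exact measurements, Yi, Jin and Manchester [4] later obtained global exponential convergence from a single exciting interval. Active structure from motion [5] designs the motion to supply excitation, and observability is a long-standing concern in homing guidance [6]. These results do not determine how far the excitation requirement can be lowered during an approach, or how much excitation must be added for the sake of ranging.

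This paper answers both questions for a translating camera with known velocity, forward speed bounded above and away from zero, white image noise, and a bounded prior density on a compact set. Let $\ell=\log(1/\varepsilon)$, where $\varepsilon$ is the final depth.

1. The camera cannot stay on the viewing ray. Every causal steering law accumulates normalized excitation at least $(4-o(1))\sigma^2\ell$, whether or not it tries to estimate depth (Theorem 1).
2. A suitable law stops at depth $\varepsilon$ with vanishing relative error and matches the lower bound up to $o(\sqrt\ell)$ (Theorem 2). To this order, ranging needs no excitation beyond what is already unavoidable.
3. At constant forward speed, every family of laws attaining the constant 4 encodes the logarithm of the depth, up to $o(\ell)$, in its own control effort (Theorem 3).

The closest mathematical precedents are the logarithmic regret bounds of adaptive regulation [9] and universal prediction [10], where each regularly estimable parameter contributes one unit to the constant. That count does not apply here, because the depth is unidentifiable along the zero-cost trajectory. There are three unknowns, yet the constant is 4. The main new step shows that any low-cost path must mark the contact time by a concentration of steering effort.

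Several tools are borrowed. The volume argument comes from universal coding [10], [11], and the Gaussian refinement is modeled on channel dispersion [12]. The observer uses a multiple-model bank [13] and integrated data in the manner of integral CL [14]. Distance has also been read from control signals in [7], [8]. Those methods use the optical flow divergence of a surface and rely on deceleration or loop instability, whereas Theorem 3 concerns the noise in a single image point.

## II. Perspective Camera Motion Model

Let $\theta=(A,D)$ be the position of a stationary feature in the initial camera frame, with lateral coordinates $A\in\mathbb R^2$ and depth $D$. The camera translates with known velocity $[v_X\ v_Y\ v_Z]^T$. Its heading in the image plane, forward travel and lateral position are

$$f=\frac{[v_X\ v_Y]^T}{v_Z},\qquad q(t)=\int_0^t v_Z\,dt',\qquad p(t)=\int_0^t v_Zf\,dt'.$$

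The depth is $Z=D-q$, the inverse depth is $\chi=1/Z$, and the image point is $s=\chi(A-p)$. Hence

$$\dot s=\Omega^T\chi,\qquad \dot\chi=v_Z\chi^2,\qquad \Omega^T=v_Z(s-f).\tag{1}$$

This is the model of [1] with zero angular velocity. The integrated image measurement $y$ satisfies

$$dy=s\,dt+\sigma\,dw,\qquad y(0)=0,\tag{2}$$

where $w$ is a standard planar Brownian motion and $\sigma>0$ is known. The intensity $\sigma^2$ corresponds to the noise variance per frame multiplied by the frame period. The time at which $Z=z$ is denoted by $t_z$.

**Assumption 1:** The position $\theta$ is independent of $w$. It has a bounded density $\mu$ supported in $\Theta=\{|A|\le a\}\times[D_-,D_+]$, where $D_->0$.

**Remark 1.** A history stack recorded before $t=0$ is included by taking $\mu$ to be the posterior density given the stack. Finitely many frames with Gaussian noise preserve Assumption 1. No limit is placed on the data stored after $t=0$.

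Let $Q$ be the measure under which $y/\sigma$ is a standard Brownian motion. For a process $r$, define

$$M^r_t=\exp\Big(\frac1{\sigma^2}\int_0^t r\cdot dy-\frac1{2\sigma^2}\int_0^t|r|^2dt'\Big).$$

**Assumption 2:** The steering law $(v_Z,f)$ is a progressively measurable functional of $y$, with $0<v_-\le v_Z\le v_+$ and $f$ locally square integrable. For each $\theta\in\Theta$, the closed loop has a solution up to contact, and the law of $y$ up to $t_z$ has density $L_{t_z}(\theta):=M^s_{t_z}$ with respect to $Q$.

By Girsanov's theorem [15], the second sentence holds whenever $p$ has a deterministic bound on each bounded time interval. This covers the bounded velocities assumed in [1]. The unit of length is chosen so that $v_-\le1\le v_+$.

**Definition 1.** The excitation up to time $t$ is

$$\mathcal E(t)=\int_0^t\frac{\Omega\Omega^T}{v_Z^2}\,dt'=\int_0^t|s-f|^2dt'.$$

At unit forward speed, this is exactly the integral in the PE condition of [1].

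**Problem Definition:** Determine the least excitation with which depth $\varepsilon$ can be reached, and the least with which the camera can also recognize that it has reached that depth.

Throughout, $\ell=\log(1/\varepsilon)$, $\kappa=\log\ell$, and $\Phi$ is the standard normal distribution function. The probability $P$ averages over both $\theta$ and the noise. Constants $C$ may change from line to line and depend only on $\Theta$, $\sup\mu$, $\sigma$ and $v_\pm$.

## III. Lower Bound on the Excitation

The second simulation of [1] removes the excitation by setting $f=s$. A causal law sees only (2), and its attempts to do this have a definite cost.

**Theorem 1.** *Under Assumptions 1 and 2, for every $x\in\mathbb R$,*

$$\limsup_{\varepsilon\to0}\ \sup_{\text{steering laws}}\ P\Big(\mathcal E(t_\varepsilon)\le4\sigma^2\big(\ell+x\sqrt\ell\big)\Big)\le\Phi(x).$$

*Moreover, every fixed steering law satisfies*

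$$\liminf_{\varepsilon\to0}\frac{\mathcal E(t_\varepsilon)}{\log(1/\varepsilon)}\ge4\sigma^2\quad\text{almost surely.}$$

*Proof:* See Appendix A.

**Remark 2.** The constant can be understood informally as follows. Low excitation forces the camera to pass within about $\sqrt\varepsilon$ of $A$, which is a disc of area about $\varepsilon$. Since $A$ cannot be known that well from far away, the camera must also steer during a final stretch of length about $\varepsilon$. A low-cost path contains few such stretches, so it serves a set of positions $\theta$ of volume about $\varepsilon^2$. Selecting that set takes $2\ell$ nats of information, and each nat costs $2\sigma^2$ in excitation.

## IV. Full Order Observer and Steering Law

The design uses $v_Z=1$ and depends on $\Theta$, $\sigma$ and $\varepsilon$, but not on $\mu$. The camera follows the estimated viewing ray, and small probes are added only near the end.

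### A. Image estimate

Let $\mathcal Z=\{\varepsilon/2,\varepsilon,2\varepsilon,4\varepsilon,\dots\}\cap(0,D_-)$. For each $z\in\mathcal Z$, choose a grid $\mathcal N_z\subset\Theta$ of at most $C\ell z^{-2}$ points such that every $(A,D)\in\Theta$ has a grid point $(A_j,D_j)$ with

$$|A_j-A|\le\sqrt z,\qquad 0\le D_j-D\le z/\ell.\tag{3}$$

Let $j$ range over the disjoint union of the grids, and give each point of $\mathcal N_z$ the weight $\alpha_j=1/(|\mathcal Z||\mathcal N_z|)$. The image estimate is

$$\hat s=\frac{\sum_j\alpha_jM_t^{s_j}s_j}{\sum_j\alpha_jM_t^{s_j}},\qquad s_j(t)=\frac{A_j-p(t)}{\max\{D_j-t,\ \varepsilon/2\}}.\tag{4}$$

The steering law is

$$f=\hat s+d,\tag{5}$$

where $d=0$ except during the probes defined below.

### B. Sliding window trigger

Let $U(t)=\int_0^tv_Z|f|^2dt'$ be the lateral control effort, with $U=0$ at negative times. Probing begins at

$$\tau_0=\inf\big\{t:\ U(t)-U(t-\varepsilon e^{\kappa^2})\ge2\sigma^2\kappa^2\big\}.\tag{6}$$

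### C. Inverse depth estimate

Set $h_0=\varepsilon/\kappa$. Probe $n$ applies $d=\sigma\kappa^3h_n^{-1/2}[1\ 0]^T$ from $\tau_n$ until $\tau_{n+1}=\tau_n+h_n$. With $y_1$ denoting the first component of $y$, the updates are

$$\hat\chi_n=\frac{4\big(2y_1(\tau_n+h_n/2)-y_1(\tau_n)-y_1(\tau_{n+1})\big)}{\sigma\kappa^3h_n^{3/2}},\qquad \frac1{h_{n+1}}=\kappa\max\{\hat\chi_n,0\}+\frac1{\kappa h_n}.\tag{7}$$

The stop is declared at $\nu=\tau_{n+1}$ for the first $n$ such that

$$\hat\chi_n\ge\frac1\varepsilon+\frac1{\kappa^2h_n},\tag{8}$$

or after $N=\lceil\kappa^4\rceil$ probes, whichever comes first. For the analysis, the motion is continued after $\nu$ with $d=0$.

## V. Analysis for Full Order Observer

**Theorem 2.** *Under Assumption 1, the law (4)–(8) satisfies Assumption 2. For all sufficiently small $\varepsilon$, with probability at least $1-C/\ell$,*

$$(1-12/\kappa)\,\varepsilon\le Z(\nu)\le\varepsilon.$$

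*As $\varepsilon\to0$, both*

$$\frac{\mathcal E(\nu)-4\sigma^2\ell}{4\sigma^2\sqrt\ell}\qquad\text{and}\qquad\frac{\mathcal E(t_\varepsilon)-4\sigma^2\ell}{4\sigma^2\sqrt\ell}$$

*converge in distribution to a standard normal variable. If the stop does not precede contact, $\mathcal E(\nu)$ may be defined arbitrarily.*

*Proof:* See Appendix B.

**Remark 3.** Fix $\delta\in(0,1)$. By Theorems 1 and 2, the smallest excitation budget within which depth $\varepsilon$ can be reached with probability $1-\delta$ is

$$4\sigma^2\ell+4\sigma^2\,\Phi^{-1}(1-\delta)\sqrt\ell+o(\sqrt\ell).$$

The same formula holds if the camera must also stop with the accuracy stated in Theorem 2.

**Remark 4.** The lateral velocity in (5) is piecewise continuous, and neither it nor $s$ is bounded uniformly in $\varepsilon$. However, multiplying $A$ and $\sigma$ by a common factor multiplies $s$ and $f$ by that factor, and leaves $Z$ and $\mathcal E/\sigma^2$ unchanged. The theorems therefore also hold when $\sigma$ shrinks with $\varepsilon$ and the law of $(A/\sigma,D)$ stays fixed. If $\sigma$ shrinks fast enough, $s$ and $f$ remain within any prescribed bounds until the stop, with probability tending to one.

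## VI. Reduced Order Observer

For $v_Z=1$, consider the scalar observer

$$\dot{\hat\chi}=\frac{v_X^2+v_Y^2}{4\sigma^2}\,\hat\chi,\qquad\hat\chi(0)=1.\tag{9}$$

It uses no image measurement and no stored data. The next result shows that every law attaining the lower bound must nearly follow the estimate (4), and that (9) then tracks the inverse depth on a logarithmic scale.

**Theorem 3.** *Under Assumptions 1 and 2, consider any family of steering laws indexed by $\varepsilon$, with $v_Z=1$ and $\mathcal E(t_\varepsilon)/\ell\to4\sigma^2$ in probability. Let $\hat s$ be computed from (4) along the resulting motion. Then, in probability,*

$$\frac1\ell\int_0^{t_\varepsilon}|f-\hat s|^2dt\to0,\qquad \frac1\ell\sup_{t\le t_\varepsilon}\big|\log\hat\chi(t)-\log\chi(t)\big|\to0.$$

*Proof:* See Appendix C.

**Remark 5.** The hypothesis holds for the law of Section IV. The conclusion determines the depth up to a factor $\varepsilon^{o(1)}$. The vanishing relative error in Theorem 2 comes from the probes.

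## VII. Conclusion

Under Assumptions 1 and 2, the least excitation of an approach to depth $\varepsilon$ is $4\sigma^2\log(1/\varepsilon)$ to leading order, with a Gaussian second term. No fixed history stack of noisy frames lowers either term, and accurate ranging raises neither.

The construction establishes attainability and is not tuned for implementation. Its bank has $O(\ell\varepsilon^{-2})$ members, its remainder terms decay slowly, and no experiments are reported. Rotation, velocity errors, hovering and multiple features are not treated. Whether a steering law of fixed order attains the constant 4 is left open.

## Appendix

Dividing lateral quantities by $\sigma$ reduces the proofs to $\sigma=1$. This changes the first bound in (3) only by a constant factor.

Let $R=Z|s|^2$. By (1),

$$\dot R=v_Z\big(-|s|^2+2s\cdot(s-f)\big)=v_Z\big(|s-f|^2-|f|^2\big),$$

so

$$R(t)+U(t)=R(0)+\int_0^tv_Z|s-f|^2dt'.\tag{10}$$

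When $v_Z=1$, also $\dot R\le-\frac12|s|^2+2|s-f|^2$. Integrating this directly, and then with the integrating factor $Z^{-1/2}$, gives

$$\int_0^t|s|^2dt'\le C+4\mathcal E(t),\qquad R(t)\le C+2\int_0^t\sqrt{\frac{Z(t)}{Z(t')}}\,|s-f|^2dt'.\tag{11}$$

A *predictor* is a locally square integrable, progressively measurable functional $r$ of $y$. Put $J(t)=\int_0^t|s-r|^2dt'$. By (2),

$$i^r(t):=\log\frac{L_t(\theta)}{M^r_t}=\int_0^t(s-r)\cdot dw+\frac{J(t)}2=W(J(t))+\frac{J(t)}2.\tag{12}$$

Here $W$ is a standard scalar Brownian motion, possibly on an enlarged space. The last equality is the Dambis–Dubins–Schwarz theorem [15]: a continuous local martingale starting at zero is a Brownian motion evaluated at its quadratic variation.

**Lemma 1.** *For every steering law, predictor $r$, depth $z\in(0,D_-)$ and number $\ell\ge2$,*

$$P\Big(\mathcal E(t_z)\le\ell^2,\ \ i^r(t_z)<2\log(1/z)-12\log\ell\Big)\le C\ell^{-2}.$$

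*Proof:* Let $F=\{\mathcal E(t_z)\le\ell^2\}$. By (10), there is a number $B=C\ell^2$ such that, on $F$,

$$U(t_z)\le B,\qquad|A-p(t_z)|^2=zR(t_z)\le zB.\tag{13}$$

Put $h=z\ell^4$, and suppose first that $h<D_-$. Let $F_1$ be the part of $F$ on which $U(t_z)-U(t_h)\le\ell^{-2}$, and let $F_2=F\setminus F_1$.

*Step 1: the event $F_1$ is unlikely.* On $F_1$, the Cauchy–Schwarz inequality gives $|p(t_z)-p(t_h)|\le\sqrt h/\ell$. With (13), this implies $|A-p(t_h)|\le C\ell\sqrt z$.

Fix $D$. As functionals of $y$, neither $t_h$ nor $p(t_h)$ depends on $A$. Let $\gamma$ be the standard Gaussian density on $\mathbb R^2$, so that $\mu(A,D)\le C\gamma(A)$. The function $A\mapsto\gamma(A)L_{t_h}(A,D)$ is a multiple of an isotropic Gaussian density with precision

$$1+\int_0^{t_h}\chi^2dt\le1+\frac1{v_-h}\le\frac Ch.$$

Its integral over a disc of radius $C\ell\sqrt z$ is thus at most $C\ell^2z/h$ times its total integral. The total integral has $Q$-expectation at most one, since each $L(A,D)$ is a nonnegative local martingale starting at one. Integration over $D$ gives $P(F_1)\le C\ell^{-2}$.

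*Step 2: for each path, $F_2$ has small volume.* Fix $y$. For $x\ge0$, let $V(x)=\min\{U(q^{-1}(x)),B\}$, and let $V(x)=0$ for $x<0$. This function is nondecreasing and takes values in $[0,B]$, so

$$\int_{\mathbb R}\big(V(D-z)-V(D-h)\big)\,dD\le hB.$$

On $F_2$ the integrand exceeds $\ell^{-2}$. Hence $D$ lies in a set of length at most $hB\ell^2$. For each such $D$, (13) confines $A$ to a disc of area $\pi zB$. Therefore

$$\operatorname{vol}\{\theta\in\Theta:(\theta,y)\in F_2\}\le Cz^2\ell^{10}.\tag{14}$$

If instead $h\ge D_-$, take $F_1=\emptyset$ and $F_2=F$. Then (14) still holds, because $\operatorname{vol}\Theta\le Cz^2\ell^8$.

*Step 3: change of measure.* Let $\rho_n$ be the first time at which $\int|r|^2dt$ reaches $n$. By Novikov's criterion, $dQ_n=M^r_{\rho_n}dQ$ defines a probability measure, and this measure does not depend on $\theta$. For fixed $\theta$, the event $F_2$ is determined by the path up to the bounded stopping time $t_z$. Optional stopping, Fubini's theorem and (14) give

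$$\int_\Theta E_Q\big[M^r_{t_z}1_{F_2}1_{\{t_z<\rho_n\}}\big]d\theta\le E_{Q_n}\int_\Theta1_{F_2}\,d\theta\le Cz^2\ell^{10}.$$

Monotone convergence removes the last indicator. On $\{i^r(t_z)<2\log(1/z)-12\log\ell\}$, one has $L_{t_z}\le z^{-2}\ell^{-12}M^r_{t_z}$. Since $\mu$ is bounded, the intersection of this event with $F_2$ has probability at most $C\ell^{-2}$. ∎

For the next lemma, let $\xi=s-\hat s$, $I(t)=\int_0^t|\xi|^2dt'$ and $\lambda=\log\chi$. Let $W$ be the Brownian motion in (12) for $r=\hat s$. The symbol $\Delta$ denotes an increment over a time interval.

**Lemma 2.** *Consider any steering law with $v_Z=1$, and let $\varepsilon$ be small. Outside an event of probability at most $C/\ell$, the following statements hold for all $z\in\mathcal Z$.*

*(a) $I(t_z)\le9\ell+32\ell^{-2}\mathcal E(t_z)$.*

*(b) If $\mathcal E(t_z)\le\ell^2$, then on every subinterval of $[0,t_z]$,*

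$$|\Delta I-4\Delta\lambda|\le C\big(\kappa+\sqrt{\kappa\,\Delta\lambda}\big),\tag{15}$$

*and for all $t\le t_z$,*

$$R(t)\le C\kappa+4\int_0^t|f-\hat s|^2dt'.\tag{16}$$

*(c) If $\mathcal E(t_\varepsilon)\le\ell^2$, then $I(t_\varepsilon)=4\ell-2W(4\ell)+O(\kappa\ell^{1/4})$.*

*Proof:* The sum $M=\sum_j\alpha_jM^{s_j}$ satisfies $M_0=1$ and $dM=M\hat s\cdot dy$. Hence $M=M^{\hat s}$.

Given $\theta$ and $z$, choose $j$ as in (3). For $t\le t_z$ the truncation in (4) is inactive, and

$$s_j-s=\frac{(A_j-A)-(D_j-D)s}{D_j-t}.$$

By (3) and (11),

$$\int_0^{t_z}|s_j-s|^2dt\le C+2\ell^{-2}\int_0^{t_z}|s|^2dt\le C+8\ell^{-2}\mathcal E(t_z).$$

Markov's inequality for the exponential supermartingale shows that, except with probability $\ell^{-2}$,

$$\int_0^{t_z}(s-s_j)\cdot dw\le\frac12\int_0^{t_z}|s-s_j|^2dt+2\kappa.$$

Now use $M\ge\alpha_jM^{s_j}$, $1/\alpha_j\le C\ell^2z^{-2}$ and $|\mathcal Z|\le C\ell$. Except with probability $C/\ell$, for all $z\in\mathcal Z$,

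$$i^{\hat s}(t_z)\le2\log(1/z)+C\kappa+8\ell^{-2}\mathcal E(t_z).\tag{17}$$

Outside a further event of probability $C/\ell$,

$$W(u)\ge-u/4-2\kappa\quad(u\ge0),\tag{18}$$

$$|W(u)-W(u')|\le C\sqrt{\kappa(1+|u-u'|)}\quad(0\le u,u'\le10\ell).\tag{19}$$

Indeed, (18) fails with probability $e^{-\kappa}=1/\ell$. Bound (19) follows from Gaussian tails and the reflection principle, by a union bound over pairs of integers and over unit intervals. Finally, exclude the events of Lemma 1 for $r=\hat s$ and $z\in\mathcal Z$. Their total probability is at most $C/\ell$.

Equations (12), (17) and (18) give (a).

Suppose that $\mathcal E(t_z)\le\ell^2$. Then $I(t_z)\le10\ell$. Lemma 1 and (17) give

$$\big|I(t)+2W(I(t))-4\lambda(t)\big|\le C\kappa\tag{20}$$

at every $t=t_{z'}$ with $z'\in\mathcal Z$ and $z'\ge z$. The same bound holds at $t=0$. Between any two of these times, (19) yields

$$|\Delta I-4\Delta\lambda|\le C\kappa+C\sqrt{\kappa\,\Delta I}.$$

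This implies $\Delta I\le8\Delta\lambda+C\kappa$, and substitution gives (15). The bound extends to all subintervals, because $I$ is monotone and $\lambda$ changes by at most $C$ between consecutive times of this grid.

To obtain (16), insert $|s-f|^2\le2|\xi|^2+2|f-\hat s|^2$ into (11). On the interval where $k\le\lambda(t)-\lambda(t')\le k+1$, the weight in (11) is at most $e^{-k/2}$, and $\Delta I\le C\kappa$. Summation over $k\ge0$ gives (16).

For (c), (15) gives $I(t_\varepsilon)=4\ell+O(\sqrt{\kappa\ell})$. By (19), $W(I(t_\varepsilon))=W(4\ell)+O(\kappa\ell^{1/4})$. Substitute this into (20). ∎

### A. Proof of Theorem 1

Apply Lemma 1 with $r=f$ and $z=\varepsilon$, so that $J=\mathcal E$ in (12). Put $b=2\ell-12\log\ell$, and let $T_b$ be the first time at which $W(u)+u/2$ reaches $b$. For every number $B\le\ell^2$,

$$P\big(\mathcal E(t_\varepsilon)\le B\big)\le P(T_b\le B)+C\ell^{-2}.\tag{21}$$

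The right side does not depend on the steering law.

The passage time $T_b$ has stationary independent increments in $b$, with mean $2b$ and variance $8b$. Hence $(T_b-2b)/\sqrt{8b}$ is asymptotically standard normal. For $B=4(\ell+x\sqrt\ell)$, the ratio $(B-2b)/\sqrt{8b}$ tends to $x$. This proves the first claim.

Next, fix $c\in(0,4)$ and take $B=c\ell$. For large $\ell$,

$$P(T_b\le c\ell)\le P\Big(\sup_{u\le c\ell}W(u)\ge(2-c/2)\ell-12\log\ell\Big)\le e^{-c'\ell}$$

with $c'>0$. Thus (21) is summable along $\varepsilon=e^{-n}$. The Borel–Cantelli lemma and the monotonicity of $\mathcal E$ show that the lower limit is almost surely at least $c$. Let $c\uparrow4$ along a sequence. ∎

### B. Proof of Theorem 2

*Step 1: well-posedness.* Each probe has energy $\kappa^6$, so $\int|d|^2dt\le N\kappa^6=O(\kappa^{10})$ on every path. Between the finitely many switching times, $p$ and the variables $\log M^{s_j}$ solve a stochastic differential equation with locally Lipschitz coefficients.

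The vector $\hat s$ is a positive combination of the vectors $A_j-p$, where $|A_j|\le a$. Hence $p\cdot\hat s\le0$ whenever $|p|\ge a$, and

$$|p(t)|\le a+\int_0^t|d|\,dt'\le a+\sqrt{tN}\,\kappa^3.$$

All $s_j$ are therefore bounded on bounded time intervals. The solution is global, and Assumption 2 holds.

*Step 2: the good event.* Let $\varphi_n$ equal $1$ on the first half of probe $n$ and $-1$ on the second half. Put $\zeta_n=h_n^{-1/2}\int\varphi_n\,dw_1$. Since $h_n$ is known at $\tau_n$, the variable $\zeta_n$ is conditionally standard normal for each probe that starts before contact. Except with probability $2N\ell^{-2}\le C/\ell$, all such probes have $|\zeta_n|\le2\sqrt\kappa$.

The rest of the proof takes place on the intersection of this event with the good event of Lemma 2, with $\varepsilon$ small.

Since $s-f=\xi-d$, one has $\mathcal E\le2I+2\ell$. Lemma 2(a) then gives $\mathcal E(t_{\varepsilon/2})\le21\ell\le\ell^2$. Thus Lemma 2(b) applies up to $t_{\varepsilon/2}$, and Lemma 2(c) applies as well.

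*Step 3: the trigger.* Up to $\min\{\tau_0,t_{\varepsilon/2}\}$, one has $f=\hat s$. By (10) and (16), $U=I+O(\kappa)$ there. Hence (15) holds on this interval with $U$ in place of $I$.

If $\tau_0>t_\varepsilon$, the window in (6) ending at $t_\varepsilon$ has $\Delta\lambda=\log(1+e^{\kappa^2})$. Then $\Delta U=(4+o(1))\kappa^2$, which contradicts (6). So $\tau_0\le t_\varepsilon$.

If $Z(\tau_0)>\varepsilon e^{\kappa^2}$, the window ending at $\tau_0$ has $\Delta\lambda\le\log2$. Then $\Delta U\le C\kappa$, which again contradicts (6). Writing $Z_n=Z(\tau_n)$, it follows that

$$\varepsilon\le Z_0\le\varepsilon e^{\kappa^2}.\tag{22}$$

*Step 4: accuracy of the probes.* It is shown by induction that every executed probe starts with

$$Z_n\ge(1-10/\kappa)\varepsilon,\qquad\frac{\varepsilon}{4\kappa}\le h_n\le\frac{2Z_n}\kappa.\tag{23}$$

For $n=0$, this follows from (22). Assume (23) for some $n$. Then

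$$Z_{n+1}\ge(1-2/\kappa)Z_n\ge(1-12/\kappa)\varepsilon\ge\varepsilon/2.\tag{24}$$

During the probe, $\chi\le1/h_n$, and (15) gives $\Delta I\le C\kappa$.

Let $\psi_n(t)=\int_{\tau_n}^t\varphi_n\,dt'$. This nonnegative tent function vanishes at both ends of the probe, and satisfies $\int\psi_n\,dt=h_n^2/4$ and $\int\psi_n^2\,dt=h_n^3/12$. Since $\dot s=(\xi-d)\chi$, integration by parts gives

$$\int\varphi_n\,dy_1=\int\psi_n(d_1-\xi_1)\chi\,dt+\sqrt{h_n}\,\zeta_n.$$

Define the weighted average

$$\bar\chi_n=\frac4{h_n^2}\int\psi_n\chi\,dt\in\Big[\frac1{Z_n},\frac1{Z_{n+1}}\Big].$$

By (7) and the Cauchy–Schwarz inequality,

$$|\hat\chi_n-\bar\chi_n|\le\frac{C\sqrt\kappa}{\kappa^3h_n}\le\frac1{\kappa^2h_n}.\tag{25}$$

Consequently,

$$\kappa\bar\chi_n\le\frac1{h_{n+1}}\le\kappa\bar\chi_n+\frac2{\kappa h_n}.\tag{26}$$

The left inequality gives $h_{n+1}\le Z_n/\kappa\le2Z_{n+1}/\kappa$. The right inequality gives $1/h_{n+1}\le(2\kappa+8)/\varepsilon\le4\kappa/\varepsilon$.

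If (8) fails, then (23) and (25) give $1/Z_n\le\bar\chi_n<(1+8/\kappa)/\varepsilon$. By (24), $Z_{n+1}\ge(1-10/\kappa)\varepsilon$, which completes the induction.

If (8) holds, then (25) gives $1/Z_{n+1}\ge\bar\chi_n\ge1/\varepsilon$. Together with (24), this is the asserted bound on $Z(\nu)$.

*Step 5: termination.* Let $G_n=Z_n/h_n$. By (22) and (26),

$$G_0\le\kappa e^{\kappa^2},\qquad G_{n+1}\le\kappa+\frac2\kappa G_n.$$

Thus $G_n\le2\kappa+e^{-n}G_0\le3\kappa$ for $n\ge\kappa^2$. Each later probe multiplies the depth by at most $1-1/(3\kappa)$. By (22) and (24), only $O(\kappa^3)$ probes can be executed. This is fewer than $N$, so the stop is declared by (8).

*Step 6: excitation.* The preceding steps give $\tau_0\le t_\varepsilon\le\nu\le t_{\varepsilon/2}$. By (15) and (22), $I(t_{\varepsilon/2})-I(\tau_0)=O(\kappa^2)$. Also $\mathcal E(\tau_0)=I(\tau_0)$, and

$$\mathcal E(\nu)-\mathcal E(\tau_0)\le2\big(I(\nu)-I(\tau_0)\big)+2\int|d|^2dt=O(\kappa^{10}).$$

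By Lemma 2(c), both $\mathcal E(\nu)$ and $\mathcal E(t_\varepsilon)$ equal $4\ell-2W(4\ell)+o(\sqrt\ell)$. The variable $-2W(4\ell)/(4\sqrt\ell)$ is standard normal, and the excluded events have probability at most $C/\ell$. ∎

### C. Proof of Theorem 3

All $o(\cdot)$ terms in this proof are in probability. By hypothesis, $\mathcal E(t_\varepsilon)\le\ell^2$ with probability tending to one. Lemma 2(b) then gives

$$\sup_{t\le t_\varepsilon}|I(t)-4\lambda(t)|=o(\ell).\tag{27}$$

Take the predictor $r=(f+\hat s)/2$, with $J$ as in (12), and put $S=\int_0^{t_\varepsilon}|f-\hat s|^2dt$. By the parallelogram identity,

$$J(t_\varepsilon)=\frac{\mathcal E(t_\varepsilon)+I(t_\varepsilon)}2-\frac S4=4\ell-\frac S4+o(\ell).$$

In particular, $J(t_\varepsilon)\le5\ell$ with probability tending to one, so the Brownian term in (12) is $o(\ell)$. Lemma 1 now gives $J(t_\varepsilon)\ge4\ell-o(\ell)$. Hence $S=o(\ell)$, which is the first claim.

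The triangle inequality in $L^2$ gives $|\sqrt{\mathcal E(t)}-\sqrt{I(t)}|\le\sqrt S$ for $t\le t_\varepsilon$. Therefore (27) also holds with $\mathcal E$ in place of $I$. By (16), $\sup_{t\le t_\varepsilon}R(t)=o(\ell)$. Finally, (9) and (10) give

$$4\log\hat\chi(t)=U(t)=\mathcal E(t)+R(0)-R(t)=4\log\chi(t)+o(\ell),$$

uniformly for $t\le t_\varepsilon$. ∎
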